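# On the Duality Between Sharpness-Aware Minimization and Adversarial Recoloring in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) perturbs weights, and Adversarial Training (AT) perturbs inputs. The usual link between the two needs a fully connected layer, whereas the robustness of SAM has been observed in networks that share their weights. For convolutional ReLU networks with bounded inputs, we determine up to polynomial factors which attack is dual to SAM. It is *recoloring*: one Lipschitz color map, close to the identity, applied to every pixel.

In one direction, every network of size $N$ can be compiled, using extra channels and $1\times1$ layers, into a network of size and norm $\mathrm{poly}(N)$. Each weight perturbation of norm $1/\mathrm{poly}(N)$ then acts as a single recoloring on all inputs at once, up to a small error in the clipped output. In the other direction, for bounded losses, a network with enough idle channels and small SAM risk resists all recolorings after a small bias shift. The recoloring radius is polynomial in the SAM radius and inverse polynomial in the weight norm and in the network, image and batch sizes.

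We derive two consequences for global minimizers of the population objective with weight decay. In an image version of the standard robust-feature model, the same hyperparameters give asymptotically optimal robustness on dense networks and vanishing robustness on a convolutional architecture. On a two-pixel distribution, SAM is less robust than standard training by a factor exponential in the depth.

## 1 Introduction

Adversarial training (Madry et al., 2018) protects a classifier against small changes to its input, usually at a cost in clean accuracy (Tsipras et al., 2019). Sharpness-aware minimization (Foret et al., 2021) solves a similar min-max problem over the weights. Zhang et al. (2024) found that SAM improves robustness to small attacks without that cost. They attributed this to a duality between the two kinds of perturbation, and proved in a linear model that both methods move weight onto a robust feature. They left multilayer networks open.

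For a fully connected first layer, a rank-one change of the weights reproduces any change of the input (Ma and Ying, 2021). A convolution applies the same perturbed filter at every position, so this argument does not cover the convolutional networks on which SAM was tested. The evidence for such networks is also mixed. Crawford et al. (2026) confirm the gain against small attacks, but find that the learned features are about as fragile as those of standard training. We therefore ask:

**(1) Which input perturbations are dual to perturbations of shared weights?**

**(2) Does the SAM objective still favor robust features when weights are shared?**

Our answer to **(1)** is the class of Lipschitz recolorings. A recoloring can change brightness, contrast or a tone curve. It cannot separate two equal pixels, and it changes the difference of any two pixels by only a small relative amount. We prove reductions in both directions between SAM and AT against this class, for every distribution on bounded images and every batch size. A dense network is the case of one pixel, where the recolorings of an input fill a Euclidean ball.

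Our answer to **(2)** is negative in general. A very weak feature may survive every recoloring, and then SAM can use it at little cost. Table 1 summarizes two examples.

*Table 1: Accuracy of global minimizers under the assumptions of Section 5. Here $p$ is the accuracy of the robust feature, and $a/\epsilon$ can be exponential in the depth.*

| Data | Network and objective | Clean | Robust |
|---|---|---|---|
| Gaussian features | dense, SAM | $\ge p-o(1)$ | $\ge p-o(1)$ |
| Gaussian features | convolutional, SAM | $1-o(1)$ | $o(1)$ |
| Two pixels | convolutional, standard | $1$ | $1$ below radius $a$ |
| Two pixels | convolutional, SAM | $1$ | $0$ at radius $2\epsilon$ |

Our contributions are as follows.

1. We compile any convolutional ReLU network, with polynomial overhead, so that every inverse-polynomial weight perturbation acts as a recoloring (Theorem 4.1).
2. We prove a converse for networks with idle channels, which gives the duality up to polynomial changes of radius (Theorem 4.2 and Corollary 4.3).
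3. We show that weight sharing can remove, and even reverse, the robustness benefit of the SAM objective (Theorems 5.1 and 5.2).

## 2 Background and Related Work

### 2.1 Sharpness-Aware Minimization

Let $\mathcal B$ be a batch of $m$ independent examples with labels in $\{\pm1\}$, and let $\mathcal L_{\mathcal B}(f)=\frac1m\sum_{(x,y)\in\mathcal B}\ell(yf(x))$. For a network $f_\theta$ with weights $W$ and biases $b$, the SAM risk and objective are

$$
R^{\rm SAM}_\rho(\theta)=\mathbb E\sup_{\|\Delta\|\le\rho}\mathcal L_{\mathcal B}(f_{\theta+\Delta}),
\qquad
J_\rho(\theta)=R^{\rm SAM}_\rho(\theta)+\lambda\|W\|^2 .
$$

Unmarked norms are Euclidean or Frobenius. All parameters are perturbed, and biases are not decayed. Standard training is the case $\rho=0$. Zhang et al. (2024) display the risk for $m=1$, and Andriushchenko and Flammarion (2022) study the role of $m$. Moon et al. (2026) show that depth changes the implicit bias of the SAM iteration in diagonal linear networks. Our results concern the objective itself.

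### 2.2 Flatness and Adversarial Robustness

Ma and Ying (2021) and Petzka et al. (2021) transfer perturbations between a layer's input and its weight matrix. For a convolution, the matrix perturbation needed to reproduce a general input change is not itself a convolution. Yoo and Yoon (2025) compare input and parameter balls through singular values of the Jacobian. Walter et al. (2025) derive local robustness from relative flatness and show that it does not give global robustness. Our question is which threat model is both necessary and sufficient for a flat network to exist.

Attacks that apply one function to every pixel were introduced by Laidlaw and Feizi (2019) as *functional adversarial attacks*. Our recolorings are a Lipschitz version of their threat model.

### 2.3 Computing with Imprecise Components

Our construction draws on several older ideas. Restoring a digital signal after every gate goes back to von Neumann (1956). Expanding maps were used as analog codes by Chen and Wornell (1998), and Daubechies et al. (2006) obtained exponential precision from imperfect quantizers. Zlokapa et al. (2022) use phase codes to build networks that tolerate random faults. Combining shifted quantizers is a device from approximation theory (Lu et al., 2021). Our formula for the recoloring adapts the conjugacy argument for expanding maps (Shub, 1969). The additional difficulty here is that the input is an unencoded real image and the encoder is itself under attack.

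## 3 Intuitive Understanding

For a dense layer and $x\ne0$,

$$
W(x+\delta)=(W+\Delta)x,\qquad \Delta=W\delta x^\top/\|x\|^2. \tag{1}
$$

Suppose a dense network separates $x$ from $x+\delta$ under all weight perturbations of radius $\rho$. By (1), it needs $\|W\|\ge\rho\|x\|/\|\delta\|$. Weak features are therefore expensive.

Now let two nearly equal pixels pass through a shared layer. A weight perturbation moves both by nearly the same amount, so the error in their difference is proportional to that difference. By repeated doubling, a network can hope to detect a difference $\epsilon$ with only $O(\log(1/\epsilon))$ layers.

To turn this into a general statement, we must control perturbations of all layers, including those that connect unrelated channels or activate unused ones. We represent a pixel value $t$ by the phases $e^{\mathrm it},e^{2\mathrm it},e^{4\mathrm it},\ldots$, each computed from the previous one. If the perturbation adds a phase error $e_l(t)$ at step $l$, the result is still an accurate representation of

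$$
\psi(t)=t+\sum_l2^{-l}e_l(t).
$$

Because the weights are shared, $\psi$ is the same at every pixel. The rest of the computation can be protected digitally, so $\psi$ is essentially the only effect of the perturbation.

## 4 Theoretical Results

### 4.1 Networks and Recolorings

An image $x$ assigns a color $x_\omega\in\mathbb R^q$ to each of $P$ positions $\omega\in\Omega_0$. In this section all colors lie in $[-1,1]^q$.

An *architecture* of depth $D\ge2$ specifies channel numbers, position sets $\Omega_1,\ldots,\Omega_D$ of size at most $P$, and *taps* $\pi_{l,j}:\Omega_l\to\Omega_{l-1}$ for $j\le k_l$. With $h_0=x$ and $\sigma(t)=\max(t,0)$, a network computes

$$
h_l(\omega)=\sigma\Big(\sum_{j\le k_l}W_{l,j}\,h_{l-1}(\pi_{l,j}\omega)+b_l\Big).
$$

The last layer has one position and one channel, and omits $\sigma$. This covers strided and dilated convolutions with circular or no padding, as well as dense layers. A *pointwise*, or $1\times1$, layer has the identity as its only tap.

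A network has *size* $N\ge2$ if it has at most $N$ parameters, each of magnitude at most $2^N$. A *widening* appends hidden channels whose incoming and outgoing parameters are zero. These *idle* channels leave the function unchanged, but a perturbation may use them.

**Definition.** An *$r$-recoloring* is a map $\psi=\mathrm{id}+e$ on $[-1,1]^q$ with $\sup\|e\|\le r$ and $\mathrm{Lip}(e)\le r$. It acts on an image pixel by pixel. Writing $\Psi_r$ for the set of these maps, the adversarial risk under recoloring is

$$
R^{\rm col}_r(f)=\mathbb E\sup_{\psi\in\Psi_r}\mathcal L_{\mathcal B}(f\circ\psi).
$$

For $m=1$ this is the usual AT risk for the threat model $\Psi_r$. For $m=P=1$ it is the $\ell_2$ AT risk at radius $r$.

### 4.2 From Weight Perturbations to Recolorings

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Our main theorem involves no data distribution.

**Theorem 4.1 (Compilation).** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ be an architecture with at most $N$ parameters, let $0<r<1$, and put $K=(N/r)^c$. There is an architecture $\mathcal A'$ with at most $K$ parameters, obtained from $\mathcal A$ by changing channel numbers and inserting pointwise layers, for which the following holds.*

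*For every network $f$ of size $N$ on $\mathcal A$, there is a network $\theta$ on $\mathcal A'$ with $\|\theta\|\le K$ such that, for every widening of $\theta$ and every $\|\Delta\|\le1/K$, some $\psi\in\Psi_r$ satisfies*

$$
\big|f_{\theta+\Delta}(x)-\mathrm{clip}\,f(\psi(x))\big|\le r
\qquad\text{for all images }x. \tag{2}
$$

The recoloring depends on $\Delta$ but not on $x$, and $K$ depends on the image size only through $N$. The Lipschitz constant of $f$ may be exponential in $N$. In particular, suppose $f$ separates two images with margin one under all $r$-recolorings. Then every network within distance $1/K$ of $\theta$ separates them too, even if they are exponentially close.

### 4.3 From Recolorings to Weight Perturbations

**Theorem 4.2 (Converse).** *Let the loss take values in $[0,1]$, let $\rho,\gamma\in(0,1]$, and put $T=mP$. Let $\theta$ have at most $N$ parameters and satisfy $\|W_1\|,\|W_2\|\le B$, where $B\ge1$. Let $\theta^+$ be $\theta$ with $T$ idle channels added to its first hidden layer. For every data distribution there is a network $\theta'$, obtained by changing only the first bias of $\theta$ by at most $\rho/2$, such that*

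$$
R^{\rm col}_r(f_{\theta'})\le R^{\rm SAM}_\rho(\theta^+)+\gamma,
\qquad
r=\frac{\gamma\rho^3}{128\,N^{3/2}B^3T^4}.
$$

The proof reproduces the recolored batch exactly at the second layer. For this reason the radius does not involve the Lipschitz constant of the later layers.

### 4.4 Relation between SAM and AT

Take the ramp loss $\ell(t)=\min\{1,\max\{0,1-t\}\}$. Let $\bar R^{\rm SAM}_\rho(\theta)$ be the supremum of the SAM risk over all widenings of $\theta$. In the notation of the two theorems,

$$
\bar R^{\rm SAM}_{1/K}(\theta)\le R^{\rm col}_r(f)+r
\qquad\text{and}\qquad
R^{\rm col}_r(f_{\theta'})\le\bar R^{\rm SAM}_\rho(\theta)+\gamma. \tag{3}
$$

Suppose the image and batch sizes are polynomially bounded. Then (3) says that the following two tasks admit the same risks, up to an arbitrarily small additive constant:

- resisting inverse-polynomial weight perturbations, in all widenings, with a network of polynomial size and norm;
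- resisting inverse-polynomial recolorings with a network of polynomial size.

The same inequalities give a guarantee for minimizers.

**Corollary 4.3.** *Take $\mathcal A,\mathcal A',N,r,K$ from Theorem 4.1, the ramp loss, $\rho=1/K$ and $\lambda=r/K^2$. For any distribution and batch size, let $\theta$ minimize $\bar R^{\rm SAM}_\rho+\lambda\|W\|^2$ on $\mathcal A'$ to within $r$. After a change of its first bias by at most $\rho/2$, the resulting network $\theta'$ satisfies*

$$
R^{\rm col}_{r'}(f_{\theta'})\le\inf_f R^{\rm col}_r(f)+4r,
\qquad r'=\Big(\frac r{NmP}\Big)^{O(1)},
$$

*where $f$ ranges over the networks of size $N$ on $\mathcal A$.*

Up to these polynomial losses, SAM performs AT against recolorings. All proofs are in Appendix A.

## 5 Consequences for Robust Feature Learning

### 5.1 The Robust-Feature Model

We arrange the distribution of Tsipras et al. (2019), which Zhang et al. (2024) also use, as an image with $P=2^n$ pixels and two channels. The label $y$ is uniform. The robust feature $u$ equals $y$ with a fixed probability $p\in(1/2,1)$, and equals $-y$ otherwise. The pixels are

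$$
x_j=\big(u,\ \eta y(-1)^j+\xi_j\big),\qquad \xi_j\overset{\rm iid}{\sim}\mathcal N(0,1),\quad j=1,\ldots,P.
$$

We have made two changes: the robust feature is repeated at every pixel, and the weak features alternate in sign. Robust accuracy is measured at $\ell_\infty$ radius $2\eta$. No classifier can exceed $p$ at this radius, since the attacker can erase the Gaussian means.

**Theorem 5.1 (Dense versus convolutional).** *Use the 0–1 loss $\ell(t)=\mathbf 1\{t\le0\}$ and $m=1$. There is an absolute constant $c'$ such that the following holds as $P\to\infty$, provided*

$$
\eta\sqrt P\to\infty,\qquad \lambda\rho^2\ge8\eta^2,\qquad \lambda(1+\rho^2)\le(\log P)^{-c'}.
$$

*(a) There is an architecture with kernel sizes at most two and $(\log P)^{O(1)}$ parameters on which every $o(1)$-minimizer of $J_\rho$ has clean accuracy $1-o(1)$ and robust accuracy $o(1)$. The same holds on every wider version of it.*

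*(b) On dense networks of no greater depth, with any hidden widths of at least two, every $o(1)$-minimizer of $J_\rho$ has robust accuracy at least $p-o(1)$.*

For example, one may take $\eta=P^{-1/4}$, $\lambda=P^{-1/3}$ and any constant $\rho>0$. Part (b) confirms the conclusion of Zhang et al. for deep dense networks on this distribution. Part (a) shows that it can fail once weights are shared.

### 5.2 Comparison with Standard Training

The next example needs neither pointwise layers nor a vanishing radius $\rho$. Let $y$ be uniform, and let the image have two scalar pixels:

$$
x=y\,(a+\epsilon,\ a-\epsilon).
$$

Its brightness $ya$ is a strong feature and its contrast $y\epsilon$ is a weak one. Consider $H$ hidden circular convolutions of kernel size two and arbitrary widths, followed by an affine readout.

**Theorem 5.2 (Reversal).** *Use the logistic loss and any batch size. Suppose*

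$$
0<\rho\le0.1,\qquad 0<\lambda\le\frac1{100(H+1)},\qquad 2.5^{-H}\le\epsilon\le a\le\frac{\rho\sqrt\lambda}3 .
$$

*(a) The standard objective $J_0$ has global minimizers. Each has robust accuracy one at every $\ell_\infty$ radius below $a$.*

*(b) Every $\theta$ with $J_\rho(\theta)\le\inf J_\rho+0.1$ has clean accuracy one, and robust accuracy zero at $\ell_\infty$ radius $2\epsilon$.*

With $\rho=0.1$, $\lambda=5\cdot10^{-4}$ and $H=18$, the two radii can differ by a factor above $5000$. A bias perturbation can overwrite the brightness but cannot change the contrast, so SAM is driven to the weaker feature.

## 6 Conclusion

Up to polynomial factors, and allowing idle channels, the input attack dual to SAM on convolutional ReLU networks is Lipschitz recoloring. Weak features that survive recoloring remain available to SAM, and its global minimizers may prefer them. This is consistent with the measurements of Crawford et al. (2026).

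The obstruction comes from sharing the *perturbation*. If the first bias may be perturbed separately at each position, then $\Delta b(\omega)=\sum_jW_{1,j}\delta_{\pi_{1,j}\omega}$ reproduces any input change $\delta$.

Our results concern exact inner maximization and global minimizers. They do not determine which network the one-step SAM iteration finds, and they do not contradict the gains observed at small attack radii. The polynomial overhead in Theorem 4.1 is large, and we do not know the best dependence on $mP$ in Theorem 4.2.

## A Proofs

### A.1 Proof for Theorem 4.1

Constants in $O(\cdot)$ are absolute, and "polynomial" means $(N/r)^{O(1)}$. Note that $q,D,k_l\le N$. Put

$$
L=2N^2+8N+\lceil\log_2(1/r)\rceil .
$$

**Blocks.** A *block* is a pair of layers computing a map $F(z)=A_2\sigma(A_1z+a_1)+a_2$. Its second layer is pointwise. Its first layer is either pointwise or gathers $z$ through the taps of a layer of $\mathcal A$.

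Every map we use satisfies $\|F(z)\|_\infty\le49$ when $\|z\|_\infty\le2$. The block outputs $F(z)+50\cdot\mathbf 1$, so its second ReLU acts as the identity on these channels, even after an error smaller than one. The next block removes the offset through its bias. The image carries no offset, and the final block has neither an offset nor a second ReLU.

Between blocks, the *state* at a position is $s=(z,v)$. Here $z$ is the signal without its offset and $v$ is the content of the idle channels. A state is *admissible* if $\|z\|_\infty\le2$ and $\|v\|\le1$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $Q(w)=w^2(2-|w|^2)$. Applying functions coordinatewise on $\mathbb C^q$, define

$$
F_0(x)=e^{\mathrm ix},\qquad
F_l(z_0,\ldots,z_{l-1})=(z_0,\ldots,z_{l-1},Q(z_{l-1}))\quad(1\le l\le L).
$$

**Lemma A.1.** *The following hold for any number of idle channels.*

*(a) Suppose a block has at most $S\ge2$ parameters, each bounded by $S$. On admissible inputs, a perturbation of norm $\delta\le1$ moves its output state from $(F(z),0)$ by at most $S^{O(1)}\delta$.*

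*(b) Let $0<\nu<1$ and $0\le l\le L$. There is a pointwise block with $S=(qL/\nu)^{O(1)}$ which, under every perturbation of norm at most $(qL/\nu)^{-C}$ for an absolute constant $C$, has the form*

$$
s=(z,v)\mapsto(F_l(z),0)+E_l(s),\qquad \sup\|E_l\|\le\nu,\quad\mathrm{Lip}(E_l)\le\nu,
$$

*on admissible states.*

*Proof.* (a) The gathered input has norm $S^{O(1)}$, and the unperturbed matrices have norm $S^{O(1)}$. On a layer input $h$, the perturbation adds a vector of norm at most $\delta(\|h\|+1)$. Apply this to both layers, using that $\sigma$ is 1-Lipschitz.

(b) A polynomial in two variables is a finite linear combination of powers of linear forms. Hence each real coordinate of $F_l$ is a sum of $O(1)$ terms $\varphi(u\cdot z)$. Here $\varphi$ comes from a fixed finite list of smooth functions, and $u$ is a unit vector with at most two nonzero entries. In particular $|u\cdot z|<3$.

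Interpolate $\varphi$ linearly on $[-4,4]$ at the nodes $t_j=-4+j\beta$:

$$
\hat\varphi(t)=\varphi(-4)+\sum_{j\ge0}c_j\,\sigma(t-t_j),
\qquad c_0=O(1),\quad c_j=O(\beta)\ \ (j\ge1).
$$

The errors in value and in derivative are $O(\beta)$. These units form the hidden layer of the block.

Perturbing the first layer adds to each preactivation an affine function with gradient at most $\delta$. For small enough $\delta$, this function has magnitude below $\beta/2$ on admissible states. At a given state, at most one unit of $\hat\varphi$ then switches on or off, and it is not the unit $j=0$. Since $\sum_j|c_j|=O(1)$, the gradient of the sum changes by $O(\beta+\delta)$ almost everywhere.

Perturbing the second layer adds a map whose Lipschitz constant is at most $\delta$ times that of the hidden layer, hence $S^{O(1)}\delta$. This bound also covers the idle outputs.

There are $O(qL)$ signal coordinates and the admissible set is convex. Therefore

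$$
\mathrm{Lip}(E_l)=O(qL\beta)+S^{O(1)}\delta .
$$

By (a), the same bound holds for $\sup\|E_l\|$. Choose $\beta$ to be a small multiple of $\nu/(qL)$, and then choose $\delta$. ∎

Call $(z_0,\ldots,z_n)\in\mathbb C^{n+1}$ an *$n$-code* of $t\in[-2,2]$ if $|z_l-e^{\mathrm i2^lt}|\le1/20$ for every $l\le n$.

**Lemma A.2 (Encoding).** *Compose the blocks for $F_0,\ldots,F_L$, with $\nu=c_0r/L$ for a small absolute constant $c_0$. For every perturbation allowed by Lemma A.1(b), there is $\psi\in\Psi_r$ with the following property. For every color $x\in[-1,1]^q$, the output state is admissible and its signal consists of $L$-codes of the $q$ coordinates of $\psi(x)$.*

*Proof.* Let $s_l(x)$ be the state after block $l$, and let $w_l(x)\in\mathbb C^q$ be its newest register. Write

$$
w_0=e^{\mathrm ix}+\zeta_0,\qquad w_l=Q(w_{l-1})+\zeta_l,
$$

where $\zeta_l$ is the corresponding component of $E_l$. Thus $\|\zeta_l\|\le\nu$.

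*Moduli.* We have $Q(te^{\mathrm i\alpha})=(1-(1-t^2)^2)e^{2\mathrm i\alpha}$. If $|t-1|\le2\nu$, then $(1-t^2)^2\le25\nu^2\le\nu$. By induction, every coordinate of $w_l$ has modulus within $2\nu$ of one. Stored registers move by at most $\nu$ per block, and the idle content has norm at most $\nu$. So all states are admissible.

*Lipschitz constants.* The singular values of the derivative of $Q$ are $|4t(1-t^2)|$ and $2t(2-t^2)$. Both are at most $2+O(\nu)$ when $|t-1|\le2\nu$. Put $a_l=\mathrm{Lip}(w_l)$ and $\Lambda_l=\mathrm{Lip}(s_l)$. The chain rule on the convex color cube gives

$$
a_l\le(2+O(\nu))a_{l-1}+\nu\Lambda_{l-1},
\qquad
\Lambda_l\le a_l+(1+\nu)\Lambda_{l-1},
$$

with $a_0,\Lambda_0\le2$. For a suitable absolute $C$, induction yields $a_l\le2(2+C\nu)^l$ and $\Lambda_l\le6(2+C\nu)^l$. Since $\nu L\le1$, both are $O(2^l)$. Consequently $\mathrm{Lip}(\zeta_l)=O(\nu2^l)$.

*Phases.* Using the principal argument in each coordinate, define

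$$
e_0=\arg(1+\zeta_0e^{-\mathrm ix}),\qquad
e_l=\arg\big(1+\zeta_l/Q(w_{l-1})\big).
$$

The numbers inside $\arg$ stay near one. The preceding bounds therefore give $\|e_l\|=O(\nu)$ and $\mathrm{Lip}(e_l)=O(\nu2^l)$. Set

$$
\psi(x)=x+\sum_{l=0}^L2^{-l}e_l(x).
$$

Then $\|\psi-\mathrm{id}\|=O(\nu)$ and $\mathrm{Lip}(\psi-\mathrm{id})=O(\nu L)$, so $\psi\in\Psi_r$. Modulo $2\pi$,

$$
\arg w_l=2^lx+\sum_{j\le l}2^{l-j}e_j
=2^l\psi(x)-\sum_{j>l}2^{l-j}e_j
=2^l\psi(x)+O(\nu).
$$

Including its drift during storage, register $l$ ends within $O(\nu L)\le1/20$ of $e^{\mathrm i2^l\psi(x)}$. ∎

**Lemma A.3 (Decoding).** *Take an $n$-code of $t\in[-2,2]$. Suppose each of its real coordinates is assigned a bit, which is $1$ only if the coordinate is at least $0$, and $0$ only if it is at most $1/20$. From these bits, $t$ can be computed to within $2^{-n}$ in time $\mathrm{poly}(n)$.*

*Proof.* The two bits of $z_l$ name a quadrant. Its central angle $\phi_l\in\{\pm\pi/4,\pm3\pi/4\}$ is within $\pi/4+\arcsin(0.1)<0.9$ of $2^lt$ modulo $2\pi$.

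Since $|t-\phi_0|\le2+3\pi/4<2\pi-0.9$, we have $|t-\phi_0|<0.9$. Put $\alpha_0=\phi_0$, and let $\alpha_{l+1}$ be the representative of $\phi_{l+1}$ modulo $2\pi$ that is closest to $2\alpha_l$.

Suppose $|\alpha_l-2^lt|<0.9$. The representative within $0.9$ of $2^{l+1}t$ is then within $2.7<\pi$ of $2\alpha_l$, so it is the one selected. By induction, $|2^{-n}\alpha_n-t|<0.9\cdot2^{-n}$. The recursion uses only integer multiples of $\pi/4$, and we round the final value to within $0.1\cdot2^{-n}$. ∎

**Completing the construction.** Divide each $W_l$ of $f$ by $2^{2N}$ and each $b_l$ by $2^{2Nl}$. The resulting network computes $2^{-2ND}f$. In each of its rows, the absolute values of the weights and bias sum to at most one. Its layers are therefore 1-Lipschitz in $\ell_\infty$, and on the image $\psi(x)$ its activations $\bar h_l$ lie in $[-2,2]$.

Our network begins with the encoder of Lemma A.2. The encoder is pointwise and its perturbation is shared, so one $\psi$ serves all pixels of all images.

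We append $D$ stages. Put $L_l=L-8l$. After stage $l<D$, we maintain that every state is admissible and that the signal at $\omega\in\Omega_l$ consists of $L_l$-codes of the coordinates of $\bar h_l(\omega)$. Lemma A.2 gives this for $l=0$. We will choose the perturbation radius so that each block below has error at most $r/100$.

Let $\kappa(t)=\sigma(t)-\sigma(t-1)\in[0,1]$. Stage $l$ has three parts.

*1. Quantization.* Using the taps of layer $l$, gather the code coordinates $z_1,\ldots,z_n\in\mathbb R$. Let $M=\lceil400n/r\rceil$. One block computes $\kappa(20Mz_i-j)$ for all $i\le n$ and $0\le j<M$.

Call copy $j$ *good* if its $n$ values, before the block's own error, all lie in $\{0,1\}$. These bits then satisfy the hypothesis of Lemma A.3. A coordinate spoils copy $j$ only if it lies in $(\frac j{20M},\frac{j+1}{20M})$. These intervals are disjoint, so at most $n$ copies fail to be good.

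*2. Digital computation.* Each copy runs the same Boolean circuit. The circuit decodes its inputs by Lemma A.3 and evaluates layer $l$. It thereby obtains each coordinate $t$ of $\bar h_l(\omega)$ to within $2^{1-L_{l-1}}$.

If $l<D$, it outputs $\cos(2^jt)$ and $\sin(2^jt)$ for all $j\le L_l$, each to within $0.01$. This is possible because the inherited phase error is at most $2^{-7}$.

If $l=D$, it outputs $\mathrm{clip}(2^{2ND}t)$ to within $r/2$. This is possible because $2^{2ND+1-L_{D-1}}\le r/4$.

Each output is represented by finitely many bits $\beta_i$, as $-1+\sum_{i\ge0}2^{-i}\beta_i$. These are polynomial-time computations, so they have layered circuits of polynomial size made of NAND and copy gates. The rounded parameters of $f$ enter as constant bits supplied by biases. The shape of the circuit is thus independent of $f$.

Implement each circuit layer by a pointwise block, using $\kappa(5-3u-3v)$ for NAND and $\kappa(3u-1)$ for copying. Both gates return the exact answer when their inputs are within $1/6$ of bits. Hence errors do not accumulate in good copies. Both gates always take values in $[0,1]$, so the other copies keep the state admissible.

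*3. Averaging.* A last block applies $\kappa(3u-1)$ to each output bit, forms the represented numbers, and averages them over the $M$ copies. Every copy contributes a number in $[-1,1]$. The copies that are not good therefore add an error of at most $2n/M\le r/200$.

For $l<D$, each real coordinate has total error at most $0.01+0.005+0.01=0.025$. Each complex register has error below $1/20$, which proves the invariant. For $l=D$, the total error is at most $r/2+r/200+r/100<r$, which proves (2).

The number of blocks, their widths and their parameter magnitudes are polynomial, and none depends on the perturbation radius. By Lemma A.1, one inverse-polynomial radius meets all the error requirements for every widening. Taking $c$ large enough completes the proof. ∎

### A.2 Proof for Theorem 4.2

Let the first layer have $k$ taps and $C$ channels. It acts on patches $X\in[-1,1]^n$, where $n=kq$ and $nC\le N$. A batch contains at most $T$ patches. We repeatedly use $n\sqrt k\,C^{3/2}\le N^{3/2}$.

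**Moving away from the kinks.** Add to every first-layer bias the same number $t$, uniform on $[0,\rho/(2\sqrt C)]$. Call the resulting network $\theta_t$. Put

$$
\tau=\frac{\gamma\rho}{4TC^{3/2}}.
$$

For a fixed batch, the probability that some first-layer preactivation lies in $[-\tau,\tau]$ is at most $TC\cdot2\tau\cdot2\sqrt C/\rho=\gamma$. Fix a batch and a value of $t$ for which this does not happen.

Let $\psi\in\Psi_r$. It maps a patch $X$ to $X+E(X)$, where $\|E\|\le r\sqrt k$ and $\mathrm{Lip}(E)\le r$. Since $Br\sqrt k\le\tau$, no first-layer unit switches on or off. The first-layer activation therefore changes by

$$
v(X)=G(X)W_1E(X),
$$

where $G(X)$ is the diagonal 0–1 matrix of active units.

Take two patches $X,Y$ of the batch. If $G(X)=G(Y)$, then $\|v(X)-v(Y)\|\le Br\|X-Y\|$. Otherwise $\|X-Y\|\ge2\tau/B$, while $\|v(X)-v(Y)\|\le2Br\sqrt k$. In both cases,

$$
\|v(X)-v(Y)\|\le\frac{B^2r\sqrt k}{\tau}\|X-Y\|.
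$$

**Reducing to one dimension.** Let $g\sim\mathcal N(0,I_n)$. With probability greater than $1/2$, we have $|g\cdot(X-Y)|\ge T^{-2}\|X-Y\|$ for all pairs of patches. With probability at least $1/2$, we have $\|g\|^2\le2n$. Choose a nonzero $g$ with both properties and put $u=g/\|g\|$.

On the batch, $v$ is then a $\Lambda$-Lipschitz function of $u\cdot X$, where

$$
\Lambda=T^2\sqrt{2n}\,B^2r\sqrt k/\tau .
$$

Let $s_1<\cdots<s_{T'}$ be the projected patches, so that $T'\le T$ and $|s_i|\le\sqrt n$. Linear interpolation gives, for every patch in the batch,

$$
v(X)=c_0\,\sigma(1)+\sum_{1\le i<T'}c_i\,\sigma(u\cdot X-s_i),
\qquad \|c_i\|\le2\Lambda\quad(0\le i<T').
$$

**Using the idle channels.** Install these $T'$ units in the idle channels, with their incoming parameters multiplied by some $\alpha>0$. Connect unit $i$ to tap $j$ of the second layer with weight $W_{2,j}c_i/\alpha$. On the clean batch, the second-layer preactivations now equal those of $\theta_t$ on the recolored batch. Hence the outputs are equal as well.

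The squared norm of the new parameters is at most $T(2n\alpha^2+4B^2\Lambda^2/\alpha^2)$. For the best $\alpha$, this equals

$$
4\sqrt{2n}\,TB\Lambda
=\frac{32\,n\sqrt k\,C^{3/2}B^3T^4r}{\gamma\rho}
\le\frac{\rho^2}4 .
$$

Together with the bias shift, we have perturbed $\theta^+$ by at most $\rho$. Therefore

$$
\sup_{\psi\in\Psi_r}\mathcal L_{\mathcal B}(f_{\theta_t}\circ\psi)
\le\sup_{\|\Delta\|\le\rho}\mathcal L_{\mathcal B}(f_{\theta^++\Delta}).
$$

On the excluded event, the left side is at most one. Taking expectations gives $\mathbb E_tR^{\rm col}_r(f_{\theta_t})\le R^{\rm SAM}_\rho(\theta^+)+\gamma$. Some value of $t$ satisfies the same bound. ∎

### A.3 Proof for Corollary 4.3

The ramp loss is 1-Lipschitz and unchanged by clipping. So (2) implies the first inequality of (3), and the second is Theorem 4.2.

Each compiled network has penalty at most $\lambda K^2=r$. The objective of the approximate minimizer $\theta$ is therefore at most $\inf_fR^{\rm col}_r(f)+3r\le4$. In particular, $\|W\|\le2K/\sqrt r$. Apply Theorem 4.2 with parameter count $K$, $B=2K/\sqrt r$, $\rho=1/K$ and $\gamma=r$. ∎

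### A.4 Proof for Theorem 5.1

**Rescaling.** For $t\ge1$, multiply each $W_l$ by $t$ and each $b_l$ by $t^l$. Perturbing the rescaled network by $(\Delta W_l,\Delta b_l)$ gives $t^D$ times the original network perturbed by $(\Delta W_l/t,\Delta b_l/t^l)$. The 0–1 SAM risk of the rescaled network at radius $t\rho_0$ is thus at most that of the original at radius $\rho_0$. Taking $t=\max(1,\rho/\rho_0)$, we obtain for every $\theta$ and $0<\rho_0\le1$

$$
\inf J_\rho\le R^{\rm SAM}_{\rho_0}(\theta)+\lambda(1+\rho^2)\|W\|^2/\rho_0^2. \tag{4}
$$

**(a)** The hypotheses imply $\eta\to0$. Put $A=\log P$. With probability $1-o(1)$, the image $x/A$ has all entries in $[-1,1]$. Consider

$$
f(x')=\frac{2A}{\eta P}\sum_j(-1)^jx'_{j,2}.
$$

This is a network of size $O(\log P)$. It uses $\log_2P$ layers of kernel size and stride two, and carries the positive and negative parts of each partial sum in two channels.

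Let $\psi\in\Psi_{1/4}$. The function $\varphi(t)=A\psi_2(u/A,t/A)$ has slopes in $[3/4,5/4]$ on $[-A,A]$. Extend it to $\mathbb R$ with slope one. For each $j$,

$$
y(-1)^j\big[\varphi(\xi_j+\eta y(-1)^j)-\varphi(\xi_j)\big]\ge\tfrac34\eta .
$$

Since $\sum_j(-1)^j=0$, integration by parts gives

$$
\Big|\frac1P\sum_j(-1)^j\varphi(\xi_j)\Big|\le\tfrac54Z,
\qquad
Z=\int_{\mathbb R}\Big|\frac1P\sum_j(-1)^j\mathbf 1\{\xi_j\le t\}\Big|\,dt .
$$

The variable $Z$ does not depend on $\psi$. With $\Phi$ the standard normal distribution function,

$$
\mathbb EZ\le P^{-1/2}\int_{\mathbb R}\sqrt{\Phi(t)(1-\Phi(t))}\,dt=O(P^{-1/2}).
$$

So $Z\le\eta/5$ with probability $1-o(1)$. When both events hold, $yf(\psi(x/A))\ge1$ for all $\psi\in\Psi_{1/4}$ simultaneously.

Apply Theorem 4.1 with $r=1/4$, so that $K=(\log P)^{O(1)}$. Divide the first-layer weights of the compiled network by $A$, so that it acts on $x$. This network and all its widenings have SAM risk $o(1)$ at radius $1/(AK)$. For large enough $c'$, (4) gives $\inf J_\rho=o(1)$. Every $o(1)$-minimizer thus has clean error $o(1)$.

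We finish with the argument of Tsipras et al. (2019). Obtain $x'$ by subtracting $2\eta y(-1)^j$ from the second channel of pixel $j$. The law of $(x',-y)$ has density at most $p/(1-p)$ with respect to the law of $(x,y)$. The probability that $x'$ receives the label $y$ is therefore at most $p/(1-p)$ times the clean error, which is $o(1)$.

**(b)** Let the first layer compute $\sigma(\pm P^{-1/2}\sum_jx_{j,1})$. Let the later hidden layers copy these two values, and let the last layer subtract them. This network outputs $u\sqrt P$ and has $\|W\|^2=2D$.

With probability $1-o(1)$, we have $\|x\|\le2\sqrt P$. The hidden activations have norm $\sqrt P$, and the copying layers have operator norm one. A perturbation of norm $\rho_0\le1/D$ then changes the output by $O(D\rho_0\sqrt P)$, at any width.

Taking $\rho_0$ to be a small multiple of $1/D$ gives SAM risk at most $1-p+o(1)$. Since $D=(\log P)^{O(1)}$, (4) yields $\inf J_\rho\le1-p+o(1)$ for large enough $c'$.

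Every $o(1)$-minimizer thus has $\lambda\|W_1\|^2\le1$ for large $P$. We always have $\|x\|\ge\sqrt P$, and an attack satisfies $\|\delta\|\le2\eta\sqrt{2P}$. By (1), the attack is reproduced by a weight perturbation of norm at most $2\sqrt2\,\eta/\sqrt\lambda\le\rho$. The robust error is therefore at most the SAM risk, which is at most $1-p+o(1)$. ∎

### A.5 Proof for Theorem 5.2

Index the positions by $\omega\in\mathbb Z_2$. A hidden layer has preactivation $Uh(\omega)+Vh(\omega+1)+b$.

**A flat network that uses only the contrast.** In the first channel of every hidden layer, take $U=3$, $V=-3$ and $b=1$. Leave the other channels idle. Let the readout be three times the difference between the two positions of the first channel. Then $\lambda\|W\|^2=18\lambda(H+1)\le0.18$.

Fix a perturbation of norm at most $0.1$, and take $y=1$. For the activations $h$ of a layer, let $d$ be the first coordinate of $h(0)-h(1)$, and let $\bar h=(h(0)+h(1))/2$. We claim that

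$$
d>0,\qquad \|h(0)-h(1)\|\le2d,\qquad \|\bar h\|\le2+2d \tag{5}
$$

at every layer, and that each hidden layer multiplies $d$ by at least $2.5$. The input satisfies (5) with $d=2\epsilon$.

Assume (5). The next preactivations are $(1\pm3d)\mathbf e_1+\mu\pm\tau$, where

$$
\mu=(\Delta U+\Delta V)\bar h+\Delta b,
\qquad
\tau=\tfrac12(\Delta U-\Delta V)(h(0)-h(1)).
$$

Since $\|\Delta U\pm\Delta V\|\le0.15$, we have $\|\mu\|\le0.4+0.3d$ and $\|\tau\|\le0.15d$.

The first coordinates $z_0,z_1$ of these preactivations satisfy $z_0\ge0.6+2.55d$ and $z_0-z_1\ge5.7d$. The new difference is therefore $d'=\min(z_0,z_0-z_1)\ge2.5d$. The other channels differ between the two positions by at most $2\|\tau\|\le0.3d\le d'$. Both activations have norm at most $1.4+3.45d\le2+2d'$. This proves the claim.

After $H$ layers, $d\ge2\epsilon\cdot2.5^H\ge2$. The perturbed output is at least

$$
3d-0.1\big(\sqrt2(2+3d)+1\big)\ge4 .
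$$

For $y=-1$, exchange the two positions. This commutes with every perturbed hidden layer and negates the unperturbed readout, so the same bounds apply. Since $\log(1+e^{-4})<0.02$, we conclude that

$$
\inf J_0\le\inf J_\rho\le0.2 . \tag{6}
$$

**(a)** We first check that minimizers exist. The weights are bounded on sublevel sets of $J_0$. If a channel's preactivations on the data are all positive, we may lower its bias until the smallest is zero, and compensate in the next bias. If they are all negative, we may raise its bias until the largest is zero. Doing this layer by layer bounds the hidden biases without changing $J_0$, and the loss then bounds the output bias. Compactness gives a minimizer.

Let $f$ be any minimizer, and let $x_\pm$ be the two data points. The output bias is not penalized and the loss is strictly convex, so $f(x_\pm)=\pm M$ for some $M$. By (6), $M>0$.

The linear part of hidden layer $l$ has operator norm $\max_\pm\|U_l\pm V_l\|_{\rm op}\le\sqrt2\|W_l\|$. Hence $f$ is $\Lambda$-Lipschitz in $\ell_2$, where

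$$
\Lambda=\|W_{H+1}\|\prod_{l\le H}\big(\sqrt2\|W_l\|\big)>0 .
$$

Compare $f$ with the network that uses one channel, has both taps of layer $l$ equal to $\|W_l\|/\sqrt2$ for $l\le H+1$, and has biases that keep all its ReLUs active and center its output. That network has the same penalty as $f$ and has margin $\sqrt2a\Lambda$. Since the loss is strictly decreasing, minimality gives $M\ge\sqrt2a\Lambda$.

An attack with $\|\delta\|_\infty<a$ changes $f$ by less than $\sqrt2a\Lambda$, so it cannot change the predicted label.

**(b)** By (6), $J_\rho(\theta)\le0.3<\frac12\log2$. For any batch size, the SAM risk is at least the population risk of each fixed perturbation. So every network within distance $\rho$ of $\theta$ classifies both data points correctly. In particular, the clean accuracy is one.

We also have $\|W_1\|\le\lambda^{-1/2}$. The perturbation $\Delta b_1=-2ay(U_1+V_1)$ therefore has norm at most $2\sqrt2\,a/\sqrt\lambda\le\rho$. It has the same effect as subtracting $2ay$ from both pixels. Hence $f_\theta$ assigns the label $y$ to the image $y(-a+\epsilon,-a-\epsilon)$.

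This image lies at $\ell_\infty$ distance $2\epsilon$ from the data point with label $-y$. The argument applies to both values of $y$, so the robust accuracy at radius $2\epsilon$ is zero. ∎
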